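# A short proof of screening consistency for ultrahigh dimensional binary data

Claude

*Autonomous unpublished manuscript*

Guan, Shan and Guo proved that mutual information screening of binary features is consistent when $\log p=o(n)$, both with a fixed threshold and with a BIC-type stopping rule. In this article, both theorems are derived from one short lemma, with the original estimators and assumptions. Mutual information is a difference of two minimal log-losses, so a relative error $\varepsilon$ in the cells of a contingency table changes it by less than $2\varepsilon$. The same relative error bound makes the truncation of the estimators inactive. The BIC result then follows by comparing two adjacent models, and it comes with a finite sample bound that does not involve the irrelevant features.

AMS 2000 subject classifications: Primary 62F07; secondary 62H30.

Keywords and phrases: Feature screening, Log-loss, Mutual information, Naive Bayes, Screening consistency.

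## 1. INTRODUCTION

Classification problems often have far more binary features than observations, as when a document is coded by the words it contains. A common first step is to rank the features by a marginal score and discard those at the bottom. The basic theoretical requirement, called screening consistency, is that all relevant features survive with probability tending to one.

This line of research began with Fan and Lv [3], who ranked predictors by marginal correlation. For categorical data, [7] used Pearson's chi-square statistic, [8] used information gain, [9] used a trend statistic, and [13] used distance covariance. Guan, Shan and Guo [5] obtained the mutual information score from an $L_0$-regularized naive Bayes likelihood and proved two theorems about it. The first gives a uniform convergence rate and exact recovery at a fixed threshold. The second gives screening consistency when a BIC-type criterion chooses the model size.

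Here we give a simpler proof of both theorems. Its ingredients have earlier sources. The description of entropy as a minimal expected log-loss is classical [4], and Xu [12] used it systematically to bound differences of entropies. Relative error estimates of probabilities were used for entropy approximation in [1]. The reduction of a BIC or MDL penalty to a shift of the empirical mutual information appears in Suzuki [10], and [11] studied such thresholds for high dimensional forests. We also use the binary case of Pinsker's inequality [2], whose one-line proof is included. Our contribution is to combine the log-loss description with a relative error event. This one step replaces both the analysis of truncated estimators and the mean value argument of [5]. The only result used without proof is Hoeffding's inequality for a binomial proportion, which [5] also uses.

Section 2 sets up the procedure and states the theorems. Section 3 compares the argument with earlier ones, and Section 4 concludes. The complete proofs are in the Appendices.

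## 2. METHODOLOGY

### 2.1 Model and notations

The setting is that of [5]. Let $(X_i,Y_i)$, $1\le i\le n$, be independent and identically distributed, with $X_i=(X_{i1},\dots,X_{ip})^\top\in\{0,1\}^p$ and $Y_i\in\{1,\dots,K\}$. Throughout, $K\ge2$ and $p\ge2$, the latter so that $\log p>0$. Write

$$\pi_k=P(Y_i=k),\qquad \theta_{kj}=P(X_{ij}=1\mid Y_i=k),\qquad \theta_j=\sum_k\pi_k\theta_{kj}.$$

The naive Bayes model also makes the features independent within each class, but the proofs do not use this.

Let $Z_{ik}=\mathbb 1(Y_i=k)$ and $T(u)=\max\{n^{-1},\min\{1-n^{-1},u\}\}$. The double truncated estimators are defined as follows. For every class except one most frequent class, put $\hat\pi_k=T(n^{-1}\sum_iZ_{ik})$. The remaining value is determined by $\sum_k\hat\pi_k=1$. Then put

$$\hat\theta_{kj}=\hat\pi_k^{-1}\,T\Big(n^{-1}\sum_iZ_{ik}X_{ij}\Big),\qquad \hat\theta_j=\sum_k\hat\pi_k\hat\theta_{kj}.$$

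### 2.2 Feature selection by $L_0$-regularization

The true model is $\mathcal M_T=\{j:\theta_{kj}\ne\theta_j\text{ for some }k\}$, and $d_0=|\mathcal M_T|$. With

$$D(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b},$$

the mutual information between feature $j$ and the label, and its estimator, are

$$I_j=\sum_k\pi_kD(\theta_{kj}\|\theta_j),\qquad \hat I_j=\sum_k\hat\pi_kD(\hat\theta_{kj}\|\hat\theta_j).$$

The truncated log-likelihood of a model $\mathcal M\subset\{1,\dots,p\}$ is

$$\mathcal L_t(\mathcal M)=n\sum_k\hat\pi_k\log\hat\pi_k+n\sum_{j=1}^p\{\hat\theta_j\log\hat\theta_j+(1-\hat\theta_j)\log(1-\hat\theta_j)\}+n\sum_{j\in\mathcal M}\hat I_j .$$

A logarithmic term with coefficient zero is read as zero. If a class is absent from the sample, some of these expressions may be undefined. They may then be given arbitrary real values, since such samples lie in the exceptional event of Lemma 1 below.

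Only the last sum depends on $\mathcal M$. Hence $\mathcal L_t(\mathcal M)-n\lambda|\mathcal M|$ is maximized by

$$\widehat{\mathcal M}_\lambda=\{j:\hat I_j>\lambda\}.$$

The assumptions of [5] are the following.

**Basic Setting:** $K$ is fixed and $\log p=o(n)$.

**Boundedness Assumption:** For a constant $0<\nu<1/3$, all $k$ and $j$ satisfy $\pi_k\ge\nu$ and $\nu\le\theta_{kj}\le1-\nu$, and every $j\in\mathcal M_T$ satisfies $\max_k|\theta_{kj}-\theta_j|\ge\nu$.

The first result is Theorem 1 of [5], with the explicit value $\lambda_{max}=2\nu^3$.

**Theorem 1.** *Suppose that the basic setting and the boundedness assumption hold. Then $\max_j|\hat I_j-I_j|=O_P(\sqrt{\log p/n})$, and $P(\widehat{\mathcal M}_\lambda=\mathcal M_T)\to1$ for every fixed $0<\lambda<2\nu^3$.*

### 2.3 Feature screening by a BIC-type criterion

Order the scores as $\hat I_{(1)}\ge\dots\ge\hat I_{(p)}$, and let $\mathcal M_{(d)}$ consist of the first $d$ features in this order. The criterion is

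$$\mathrm{BIC}_{\mathcal M}=-\frac2n\mathcal L_t(\mathcal M)+\{(K-1)+K|\mathcal M|+(p-|\mathcal M|)\}\frac{\log n}{n}.\tag{1}$$

The selected model is $\widehat{\mathcal M}=\mathcal M_{(\hat d)}$, where $\hat d$ minimizes $\mathrm{BIC}_{\mathcal M_{(d)}}$ over $1\le d\le p$. Ties in the ordering and in the minimization may be broken arbitrarily. Put

$$\lambda_n=\frac{(K-1)\log n}{2n}.$$

The second result contains Theorem 2 of [5].

**Theorem 2.** *Suppose that the boundedness assumption holds. Whenever $\lambda_n\le\nu^3$,*

$$P(\mathcal M_T\not\subset\widehat{\mathcal M})\le4Kd_0\exp(-n\nu^{10}/2).\tag{2}$$

*In particular, $P(\mathcal M_T\subset\widehat{\mathcal M})\to1$ in the basic setting.*

## 3. COMPARISON WITH EARLIER PROOFS

The only earlier proof of these two theorems that we know is in [5, Appendices C–E]. It uses three lemmas: a tail bound for truncated proportions, a transfer of tail bounds through a smooth multivariate function, and a constrained optimization of $D$ whose details are omitted. The present argument differs in four places.

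1. **Truncation.** A relative error below one forces every cell to be occupied. No truncation then occurs, so no tail bound for truncated estimators is needed.

2. **Continuity.** The gradient of mutual information is unbounded near the boundary of the simplex. A mean value argument must therefore confine the estimated table to an interior region and bound the gradient there. The total variation bound of [12, Corollary 1] likewise has a constant depending on the smallest probabilities. Here one pointwise inequality between two losses is minimized, and the resulting constant is absolute.

3. **Signal strength.** Pinsker's inequality replaces the constrained optimization. It also identifies the minimizers of the losses.

4. **The BIC step.** The proof in [5] first uses Theorem 1 to place $\mathcal M_T$ on the solution path, and then compares it with the underfitted models. Here the selected model is compared only with its successor, and the comparison is deterministic. Theorem 2 no longer depends on Theorem 1.

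## 4. CONCLUDING REMARKS

Both consistency theorems come from the fact that a minimum of nonnegative linear functions respects relative errors. The shorter proof also gives slightly more than the original statements. The proof of (2) uses the boundedness assumption only for the class probabilities and the relevant features. Screening consistency of the BIC-type criterion therefore holds as soon as $\log(1+d_0)=o(n)$, however numerous or rare the irrelevant features are. As in [5], Theorem 2 asserts that the relevant features are retained, and it does not assert that all irrelevant ones are removed.

## APPENDIX A. TECHNICAL LEMMA

Hoeffding's inequality [6] states that if $n\hat q$ is binomial with parameters $n$ and $q$, then $P(|\hat q-q|>u)\le2\exp(-2nu^2)$ for all $u>0$.

For $a,b\in(0,1)$, in either order, the bound $s(1-s)\le1/4$ gives Pinsker's inequality

$$D(a\|b)=\int_b^a\frac{a-s}{s(1-s)}\,ds\ \ge\ 4\int_b^a(a-s)\,ds=2(a-b)^2.\tag{3}$$

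In particular, $-a\log b-(1-a)\log(1-b)$ is minimized over $b$ at $b=a$.

**Lemma 1.** *Fix $j$, and suppose that $\pi_k\ge\nu$ and $\nu\le\theta_{kj}\le1-\nu$ for all $k$. Then for $0<\varepsilon<1$,*

$$P(|\hat I_j-I_j|\ge2\varepsilon)\le4K\exp(-2n\nu^4\varepsilon^2).$$

PROOF: Let $q_{kx}=P(Y_i=k,X_{ij}=x)\ge\nu^2$, and let $\hat q_{kx}$ be the corresponding sample proportion. By Hoeffding's inequality for the $2K$ cells, outside an event of probability at most $4K\exp(-2n\nu^4\varepsilon^2)$ we have

$$(1-\varepsilon)q_{kx}\le\hat q_{kx}\le(1+\varepsilon)q_{kx}\qquad\text{for all }k,x.\tag{4}$$

Assume (4). Every cell is then occupied, so all cell and class proportions lie in $[n^{-1},1-n^{-1}]$ and are unchanged by $T$. Thus $\hat q_{k1}=\hat\pi_k\hat\theta_{kj}$ and $\hat q_{k0}=\hat\pi_k(1-\hat\theta_{kj})$.

For $t\in(0,1)^K$, define the log-loss

$$\ell(t)=\sum_k\Big\{q_{k1}\log\frac1{t_k}+q_{k0}\log\frac1{1-t_k}\Big\}.$$

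Let $H_0$ be its minimum over constant vectors $t$, and $H_1$ its minimum over all $t$. Both are at most $\ell(\frac12,\dots,\frac12)=\log2<1$. By (3), they are attained at $t_k=\theta_j$ and at $t_k=\theta_{kj}$, respectively. Subtracting the two values gives $I_j=H_0-H_1$. Defining $\hat\ell,\hat H_0,\hat H_1$ from $\hat q$ in the same way gives $\hat I_j=\hat H_0-\hat H_1$.

All the logarithms in $\ell$ are positive, so (4) implies

$$(1-\varepsilon)\ell(t)\le\hat\ell(t)\le(1+\varepsilon)\ell(t)\qquad\text{for all }t.$$

Taking minima yields $|\hat H_r-H_r|\le\varepsilon H_r<\varepsilon$ for $r=0,1$. Hence $|\hat I_j-I_j|<2\varepsilon$. ∎

Finally, the definition of $\mathcal M_T$, the boundedness assumption and (3) give

$$I_j=0\ \text{ for }j\notin\mathcal M_T,\qquad I_j\ge2\sum_k\pi_k(\theta_{kj}-\theta_j)^2\ge2\nu^3\ \text{ for }j\in\mathcal M_T.\tag{5}$$

## APPENDIX B. PROOF OF THEOREM 1

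Let $\Delta=\max_j|\hat I_j-I_j|$. Lemma 1 and a union bound give

$$P(\Delta\ge2\varepsilon)\le4Kp\exp(-2n\nu^4\varepsilon^2),\qquad0<\varepsilon<1.\tag{6}$$

For fixed $A\ge1$, take $\varepsilon=A\nu^{-2}\sqrt{\log p/n}$, which is below one for large $n$. The right side of (6) is then $4Kp^{1-2A^2}\le4K\cdot2^{1-2A^2}$, which is arbitrarily small for large $A$. This proves the rate.

For $0<\lambda<2\nu^3$, take instead $2\varepsilon=\min\{\lambda,2\nu^3-\lambda\}$. By (5), $\Delta<2\varepsilon$ implies $\widehat{\mathcal M}_\lambda=\mathcal M_T$. The right side of (6) tends to zero because $\log p=o(n)$. ∎

## APPENDIX C. PROOF OF THEOREM 2

Suppose that $j\notin\widehat{\mathcal M}$. Then $\hat d<p$, and (1) together with the minimality of $\hat d$ gives

$$0\le\mathrm{BIC}_{\mathcal M_{(\hat d+1)}}-\mathrm{BIC}_{\mathcal M_{(\hat d)}}=2(\lambda_n-\hat I_{(\hat d+1)})\le2(\lambda_n-\hat I_j).$$

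So $\hat I_j\le\lambda_n\le\nu^3$. If also $j\in\mathcal M_T$, then (5) forces $|\hat I_j-I_j|\ge\nu^3$. Lemma 1 with $\varepsilon=\nu^3/2$ and a union bound over $\mathcal M_T$ now give (2).

In the basic setting, $\lambda_n\to0$ and $d_0\le p=e^{o(n)}$. Hence (2) applies for large $n$, and its right side tends to zero. ∎
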